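# When can control and treatment events be told apart? Sharp mislabelling rates for spatiotemporal Hawkes processes with spillover

Claude

*Autonomous unpublished manuscript*

**Summary.** Under outcome spillover, a spatiotemporal point pattern can be modelled as the sum of control and treatment Hawkes processes whose event labels are hidden. We ask how many of these labels any procedure can recover. For a shared finite-range kernel, we determine the optimal mislabelling rate up to constants, uniformly in the treatment design, the event density $\Lambda$ and the mean family size $n$. The rate is an explicit design factor times $\min\{1,\Lambda\kappa_d(n)\}$, where $\kappa_d(n)$ equals $n^{-1/2}$, $1$, $n^{1/2}$, $n/\log n$ and $n$ in spatial dimensions $1,2,3,4$ and at least $5$. Existing theory measures difficulty by the ambiguity faced by an oracle that knows all earlier labels. We determine that quantity too, and show that in every dimension $d\ge2$ it can vanish while the best rule does no better than a coin toss. When the branching ratios agree, the optimal rate also governs the loss of Fisher information about an effect on triggering.

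## 1. Introduction

When a vaccine or a regulation is applied to part of a region, an event recorded in a treated cell may belong to a cascade that began in an untreated one. Kresin et al. (2026) model such data as the sum of a control and a treatment point process, with the component behind each event hidden. Their estimators alternate between labelling events and refitting intensities. Their theory shows that the label error of an oracle-aided hard-EM operator contracts to a statistical floor. The main ingredient of this floor is the mass of the band where the two true component intensities are close.

Those intensities are computed from the true labels of all earlier events. An analyst does not have these labels, and doubt about one event passes to every event it may have triggered. What fraction of labels does the best possible procedure get wrong, and does the floor measure it?

The posterior law of each event's parent in a Hawkes process underlies stochastic declustering (Zhuang et al., 2002). Sornette and Utkin (2009) found by simulation that the reconstructed ancestry is unreliable, particularly for large branching ratios. The closest rigorous work known to us is that of Barlow and Perkins (1994). They showed that the genealogy of super-Brownian motion can be recovered when $d\ge5$, and outlined a proof that it cannot when $d\le3$. That is a qualitative statement about a continuum limit. Scaling limits of nearly critical space–time Hawkes processes are studied by Gao et al. (2026). We know of no earlier determination of the optimal error rate.

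We obtain matching upper and lower bounds on that rate in every dimension. The design separates from the dynamics as a single factor. In the plane, stronger excitation drives the floor to zero at fixed event density, but does not reduce the order of the attainable error.

### 1.1. Overview of our approach

The proofs follow the ancestral line of a typical event.

(i) The posterior mean label is a martingale along this line. It must move when lines of opposite labels pass close to one another. Counting these encounters gives the lower bound.

(ii) The true genealogy and an independent posterior draw are exchangeable. Splicing them reduces the upper bound to contact probabilities for independent families.

(iii) Comparing the process with half of its families shows that, far above the threshold, the point pattern adds almost nothing to an event's location as evidence of its label.

Section 2 gives the model, Section 3 the results and Section 4 their scope. All proofs are in the Supplement.

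## 2. Framework and mislabelling rates

We work in the stationary regime on $\mathbb R\times\mathbb R^d$, with points $\tau=(t,x)$ and origin $o$.

**Assumption 2.1 (Stationary allocation).** The treatment status $Z(x)\in\{0,1\}$ is an observed, jointly measurable, stationary random field on $\mathbb R^d$.

This covers Bernoulli assignment on a uniformly shifted grid or a Poisson–Voronoi tessellation. It also covers any periodic allocation after a uniform shift.

**Assumption 2.2 (Finite-range kernel).** The function $g$ is a bounded probability density that vanishes outside $Q=(0,h]\times B_R(0)$ and satisfies $\int x\,g(\tau)\,d\tau=0$.

Given $Z$, the control process $N_0$ and the treatment process $N_1$ are independent, time-stationary Hawkes processes with intensities
$$
\lambda_k(\tau)=\mu_k\mathbf 1\{Z(x)=k\}+K_k\int g(\tau-\tau')\,N_k(d\tau'). \tag{1}
$$
We observe $Z$ and $N=N_0+N_1$, and write $\lambda=\lambda_0+\lambda_1$.

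Equivalently, background events, or *roots*, start independent *families* (Hawkes and Oakes, 1974). An event with label $k$ has a Poisson$(K_k)$ number of children, displaced according to $g$. Every event inherits the treatment status of its root's location.

**Assumption 2.3 (Comparable components).** For a fixed $\chi>1$, we have $\mu_k>0$ and $1/\chi\le K_k<1$. Both $\mu_1/\mu_0$ and $(1-K_1)/(1-K_0)$ lie in $[1/\chi,\chi]$.

Throughout, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $d$, $g$ and $\chi$. Put
$$
n=\frac1{1-K_0},\qquad \Lambda=\mathbb E\lambda(o),\qquad \omega=\mathbb P\{Z(0)\ne Z(\sqrt n\,\xi)\},
$$
where $\xi$ is an independent standard normal vector. A typical event lies about $\sqrt n$ from its root in space, so $\omega$ measures how mixed the allocation is on the scale of a family. For Bernoulli$(\zeta)$ assignment to grid cells of side $\ell$,
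$$
\omega\asymp\zeta(1-\zeta)\min\{1,\sqrt n/\ell\}.
$$

### 2.1. Definitions of mislabelling rates

Let $\mathbb P^0$ be the Palm law, under which a typical event sits at $o$. Let $r$ be its label and $\sigma=2r-1$.

**Definition 2.4 (Optimal, location and oracle rates).** The *optimal rate* $e^\star$ is the least value of $\mathbb P^0(\hat r\ne r)$ over all functions $\hat r$ of $(N,Z)$. The *location rate* $e^{\rm loc}$ is the least value over functions of $Z$ alone. The *oracle rate* is
$$
e^{\rm or}=\Lambda^{-1}\,\mathbb E\min\{\lambda_0(o),\lambda_1(o)\}.
$$

Rules may use the true parameters and the whole infinite pattern. Lower bounds on $e^\star$ therefore also apply to procedures that estimate parameters from a finite window.

The oracle rate is the error of the best guess given all earlier labels. To relate it to the floor, set $s=\log(\lambda_1/\lambda_0)\in[-\infty,\infty]$ and fix $b>0$. The mean per event of the floor term $\varepsilon_{b,m}$ of Kresin et al. (2026, Section 5), with the smallest admissible minority rates, is
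$$
\varepsilon_b=\Lambda^{-1}\mathbb E\big[\lambda_0\mathbf 1\{s\ge b\}+\lambda_1\mathbf 1\{s\le-b\}+2\lambda\mathbf 1\{|s|\le2b\}\big].
$$
Pointwise comparison gives $e^{\rm or}\le\varepsilon_b\le\{3+2\exp(2b)\}\,e^{\rm or}$.

### 2.2. Point process preliminaries and notation

Suppose that $K_0=K_1=K$, and write $\mu(x)=\mu_{Z(x)}$. Given $(N,Z)$, events choose their parent links independently, with the declustering probabilities
$$
\mathbb P(\tau\text{ is a root})=\frac{\mu(x)}{\lambda(\tau)},\qquad
\mathbb P(\tau'\text{ is the parent of }\tau)=\frac{Kg(\tau-\tau')}{\lambda(\tau)}. \tag{2}
$$
The posterior mean sign of an event at $\tau$ therefore satisfies
$$
m(\tau)=\frac{\mu(x)\{2Z(x)-1\}+K\int g(\tau-\tau')\,m(\tau')\,N(d\tau')}{\lambda(\tau)}. \tag{3}
$$
This extends $m$ to a predictable field on all of space–time. The sign of $m$ is the optimal rule. With $G=1-\mathbb E^0m(o)^2$, we have
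$$
2e^\star=1-\mathbb E^0|m(o)|,\qquad 2e^\star\le G\le4e^\star. \tag{4}
$$

## 3. Nonasymptotic theory

Define $\kappa=\kappa_d(n)$ and $\beta=\beta_d(n)$ as follows.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|---|
| $\kappa_d(n)$ | $n^{-1/2}$ | $1$ | $n^{1/2}$ | $n/\log n$ | $n$ |
| $\beta_d(n)$ | $n^{-1/2}$ | $1/\log n$ | $1$ | $1$ | $1$ |

**Theorem 3.1 (Sharp mislabelling rates).** *Under Assumptions 2.1–2.3,*
$$
e^\star\asymp\omega\min\{1,\Lambda\kappa\},\qquad
e^{\rm or}\asymp\omega\min\{1,\Lambda\beta\},\qquad
e^{\rm loc}\asymp\omega .
$$
*The order of $e^\star$ is attained by a possibly randomised rule that labels each event on arrival and never revises a label.*

When $\Lambda\max\{\kappa,\beta\}\le1$, ignorance of earlier labels multiplies the error by a factor of order $\kappa/\beta$. Across the table this factor is $1$, $\log n$, $\sqrt n$, $n/\log n$ and $n$. In high dimensions, each of about $n$ ancestors supplies a fresh chance of confusion. In lower dimensions, the line meets the same foreign family repeatedly.

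Far above the threshold, the constant can be identified as well.

**Theorem 3.2 (Collapse to location-only labelling).** *Suppose in addition that $K_0=K_1$ and $\Lambda\kappa\ge2$. Then*
$$
0\le e^{\rm loc}-e^\star\le\frac{C}{\sqrt{\log(\Lambda\kappa)}} .
$$

Treatment may still change the background rate in this theorem.

### 3.1. When does the mislabelling rate vanish?

For Bernoulli assignment to a grid with fixed $\zeta\in(0,1)$, Theorem 3.1 shows that $e^\star\to0$ if and only if
$$
\min\{\sqrt n/\ell,\ \Lambda\kappa_d(n)\}\to0 .
$$
Either cells must be large compared with whole families, or the pattern must be sparse. The floor vanishes under the weaker condition with $\beta_d$ in place of $\kappa_d$. Between these thresholds it can be as misleading as possible.

**Corollary 3.3 (A vanishing floor with unrecoverable labels).** *Let $d\ge2$ and assign cells of fixed size by fair coin tosses. Let $K_0=K_1\to1$, with $\mu_1/\mu_0$ fixed and $\Lambda=(\beta\kappa)^{-1/2}$. Then $\varepsilon_b\to0$ for every fixed $b>0$, whereas*
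$$
e^\star\to\frac{\min(\mu_0,\mu_1)}{\mu_0+\mu_1}.
$$
*This is the error of giving every event the majority label. It equals $1/2$ when $\mu_0=\mu_1$.*

This does not contradict the contraction theorem of Kresin et al. (2026). That theorem assumes positive margins and score alignment, and its E-step is given the oracle's decisive sets. The corollary shows that small ambiguous mass alone cannot support a guarantee for any rule based on the data.

### 3.2. Consequences for testing a causal effect

Let $K_0=K_1$. On a bounded window $W$, multiply the triggered part of $\lambda_k$ by $1+\theta(2k-1)$, so that $\theta$ is an effect of treatment on triggering. Let $I$ be the Fisher information in $(N,Z)$ at $\theta=0$, divided by $\Lambda|W|$, with the other parameters known.

**Proposition 3.4 (Fraction of missing information).** *We have $|1-I-G|\le3/n$, and hence*
$$
2e^\star-3/n\le1-I\le4e^\star+3/n .
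$$
*With labels observed, the corresponding information lies in $[1-2/n,1]$.*

In Corollary 3.3 with $\mu_0=\mu_1$, the unlabelled pattern thus retains a vanishing fraction of the information, although the floor tends to zero.

## 4. Discussion

The difficulty of labelling depends on encounters along an entire ancestral line, which one-step ambiguity does not capture. In the plane, the optimal error is of order $\omega\min\{1,\Lambda\}$ however close the process is to criticality. For design, the relevant spillover range is the kernel range multiplied by $\sqrt n$.

We have assumed stationarity, a shared finite-range kernel and no cross-excitation. The results therefore do not cover the power-law model fitted to the Oklahoma data by Kresin et al. (2026). Theorem 3.1 allows unequal branching ratios, but we have not proved Theorem 3.2 in that case.

# Supplement

## S1. Proofs

### S1.1. Setup and auxiliary lemmas

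Except in Lemma S4, take $K_0=K_1=K$. We use the following notation.

- $T$ is a family rooted at $o$. Its mean measure is $\delta_o+\psi$, where $\psi=\sum_{j\ge1}K^jg^{*j}$, and its mean size is $n$.
- $Y$ is the spatial part of a point drawn from $(\delta_o+\psi)/n$, independently of $Z$.
- $q_k(x)=\mathbb P\{Z(x-Y)=k\mid Z\}$, so that $\mathbb E\{\lambda_k(\tau)\mid Z\}=n\mu_kq_k(x)$.
- $v(\tau)=v(x)=1+|x|^2/n$ and $D(x)=\mathbb P\{Z(0)\ne Z(x)\}$.
- Under $\mathbb P^0$, the points $\tau_0=o,\tau_1,\dots,\tau_L$ form the ancestral line, ending at the root.

**Lemma S1 (Genealogy and the ancestral line).**

(a) *Given $(N,Z)$, the links are independent with law (2). If an independent family rooted at $o$ is added, this remains true for all events other than $o$.*

(b) *The line is a backward $g$-walk of independent length $L$, with $\mathbb P^0(L\ge j)=K^j$. If $f(\tau)\ge0$ is a translation-covariant function of $Z$, the label of $\tau$ and the genealogy before $\tau$, then*
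$$
\mathbb E^0[f(\tau_j);L\ge j]=K^j\,\mathbb E^0f(o).
$$
*For predictable $f$, also $\Lambda\,\mathbb E^0[f(o);r=k]=\mathbb E[\lambda_k(o)f(o)]$.*

(c) *Set $M_j=m(\tau_j)$ for $j\le L$ and $M_j=\sigma$ afterwards. Then $M$ is a martingale, and $\mathbb E^0(M_j-M_0)^2=(1-K^j)G$.*

*Proof.* Let $\mathcal F$ be the genealogy, and let $\mathcal F^\tau$ be $\mathcal F$ with the parent link of $\tau$ erased. Roots and the children of each event are Poisson. Given $Z$, Mecke's equation (Last and Penrose, 2018, Theorem 4.1) therefore yields
$$
\mathbb E\sum_{\tau\in N}\Phi(\tau,\text{parent of }\tau,\mathcal F^\tau)
=\mathbb E\!\int\!\Big\{\mu(x)\Phi(\tau,\varnothing,\mathcal F\cup T_\tau)+\sum_{\tau'\in N}Kg(\tau-\tau')\Phi(\tau,\tau',\mathcal F\cup T_\tau)\Big\}d\tau,
$$
where $\Phi\ge0$ and $T_\tau$ is an independent family rooted at $\tau$. Thus each link has law (2) even conditionally on all other links. The same argument applies with an added family, proving (a).

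The identity gives the last formula in (b). It also shows that the descendants of a typical event form an independent copy of $T$. Counting ancestor–descendant pairs from either end gives the rest of (b).

By (a), the line is a Markov chain given $(N,Z)$, so (3) makes $M$ a martingale. By (b), $\mathbb E^0M_j^2=K^j(1-G)+1-K^j$. This proves (c). ∎

Iterating the identity also shows that the family of a typical event, seen from its root, is the size-biased family $\widehat T$. It consists of a $g$-walk of length $L$ with an independent copy of $T$ rooted at each point. Given $Z$, the other families form an independent copy of $N$.

**Lemma S2 (Design factor).** *Changing $n$ by a bounded factor changes $\omega$ by a bounded factor. Moreover,*
$$
D(x)\lesssim\omega v(x),\qquad \mathbb E[q_{1-k}(0)q_k(x)]\lesssim\omega v(x),\qquad \mathbb E[q_0(0)q_1(0)]\asymp\omega .
$$

*Proof.* Let $\nu$ be the spectral measure of $Z$. Then $D(x)=2\int(1-\cos\vartheta\cdot x)\,\nu(d\vartheta)$, so
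$$
\omega\asymp\int\min\{1,n|\vartheta|^2\}\,\nu(d\vartheta).
$$
This proves the first claim. The bound on $D$ follows from $1-\cos\vartheta\cdot x\le2v(x)\min\{1,n|\vartheta|^2\}$.

With $Y'$ an independent copy of $Y$, stationarity gives $\mathbb E[q_{1-k}(0)q_k(x)]=\frac12\mathbb ED(x+Y-Y')$. Since $\mathbb E|Y|^2\lesssim n$, this is $\lesssim\omega v(x)$.

At $x=0$ it equals $\int(1-|\varphi|^2)\,d\nu$, where $\varphi(\vartheta)=[1+Kn\{1-\hat g(0,\vartheta)\}]^{-1}$ is the characteristic function of $Y$. Because $g$ is a density, $1-\operatorname{Re}\hat g(0,\vartheta)\gtrsim\min\{1,|\vartheta|^2\}$. Hence $1-|\varphi|^2\gtrsim\min\{1,n|\vartheta|^2\}$. ∎

The next integrals are weighted versions of the bubble and triangle diagrams of statistical mechanics; see Aizenman and Newman (1984) for the triangle.

**Lemma S3 (Bubble and triangle).** *Let $B(\tau)=\int v(y)\psi(y)\psi(y+\tau)\,dy$, with $y$ ranging over space–time. Then*
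$$
B(o)\lesssim1/\beta,\qquad B(o)+\int\psi B\lesssim n/\kappa .
$$

*Proof.* Let $\bar t$ be the mean delay under $g$. The local limit theorem for bounded densities gives $\|g^{*j}\|_\infty\lesssim j^{-(d+1)/2}$. Split a walk into two halves, one of which must supply half of any deviation from the mean. Hoeffding's inequality then gives
$$
g^{*j}(t,x)\lesssim j^{-(d+1)/2}\exp\big[-c\{|x|^2+(t-j\bar t)^2\}/j\big].
$$
Only $j\ge t/h$ contributes to $\psi(t,x)$. Also $K^j(1+j/n)\lesssim e^{-j/(2n)}$, and $\sum_jj^{-1/2}e^{-c(t-j\bar t)^2/j}$ is bounded uniformly in $t$. Thus, for $t>0$,
$$
\psi(t,x)\lesssim(1+t)^{-d/2},\qquad\int v(x)\psi(t,x)\,dx\lesssim e^{-ct/n}.
$$
It follows that
$$
B(o)\lesssim\int_0^\infty\frac{e^{-ct/n}}{(1+t)^{d/2}}\,dt\lesssim\frac1\beta,\qquad
\int\psi B\lesssim\int_0^\infty\frac{t\,e^{-ct/n}}{(1+t)^{d/2}}\,dt\lesssim\frac n\kappa .
$$
Finally, $1/\beta\lesssim n/\kappa$. ∎

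Call a model *balanced* if $K_0=K_1$ and $\mu_0=\mu_1=\mu$. Its genealogy is then independent of $Z$, and $\Lambda=\mu n$.

**Lemma S4 (Reduction).** *It suffices to prove Theorem 3.1 for balanced models.*

*Proof.* Let $P_K$ be the law of a family with branching ratio $K$. Its density with respect to $P_1$ is $K^{|T|-1}e^{(1-K)|T|}$. Since $Ke^{-K}$ increases on $(0,1)$, the measure $KP_K$ increases with $K$. Set
$$
K_-=\min_kK_k,\quad K_+=\max_kK_k,\quad
\mu_-=\min_k\frac{\mu_kK_-}{K_k},\quad \mu_+=\max_k\frac{\mu_kK_+}{K_k}.
$$
Then $\mu_-P_{K_-}\le\mu_kP_{K_k}\le\mu_+P_{K_+}$. Given $Z$, we can therefore pass from the lower balanced model to the given model, and from there to the upper one, by adding independent Poisson collections of labelled families.

An analyst can simulate these extra families and apply a rule designed for the larger model. Hence $\Lambda e^\star$ increases along this sequence. So do $\Lambda e^{\rm or}$ and $\Lambda e^{\rm loc}=\mathbb E\min_k\mathbb E(\lambda_k\mid Z)$, because each $\lambda_k$ increases. The three models have comparable $n$ and $\Lambda$, and comparable $\omega$ by Lemma S2.

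Adding the simulated families and taking the sign of (3) in the upper model gives the asserted rule. ∎

### S1.2. Lower bounds in Theorem 3.1

Take a balanced model. Since $q_0+q_1=1$, Lemma S2 gives $e^{\rm loc}=\mathbb E\min(q_0,q_1)\asymp\omega$. We may assume that $\omega>0$.

Summing over the last common ancestor of two events gives
$$
\operatorname{Cov}\{\lambda_k(o),\lambda_k(\tau)\mid Z\}=\Lambda\int q_k(-y)\psi(y)\psi(y+\tau)\,dy, \tag{5}
$$
where $q_k$ depends only on the spatial coordinate. By Lemma S2,
$$
\mathbb E[q_{1-k}(0)\lambda_k(o)\lambda_k(\tau)]\lesssim\omega\{\Lambda^2+\Lambda B(\tau)\}. \tag{6}
$$

**The oracle rate.** Conditional independence gives $\mathbb E[\lambda_0\lambda_1]\asymp\omega\Lambda^2$. By Cauchy–Schwarz, (6) and Lemma S3,
$$
\Lambda e^{\rm or}\ge\mathbb E\frac{\lambda_0\lambda_1}{\lambda}
\ge\frac{(\mathbb E[\lambda_0\lambda_1])^2}{\mathbb E[\lambda_0\lambda_1\lambda]}
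\gtrsim\frac{\omega^2\Lambda^4}{\omega\Lambda(\Lambda^2+\Lambda/\beta)} .
$$
Thus $e^{\rm or}\gtrsim\omega\min\{1,\Lambda\beta\}$.

**The optimal rate.** Define
$$
S=\sum_{j=0}^L\lambda_{1-r}(\tau_j),\qquad M^*=\max_{j\le L}|\sigma-m(\tau_j)| .
$$
Lemma S1(c) and Doob's inequality give $\mathbb E^0(M^*)^2\le9G$. By Lemma S1(b),
$$
\begin{aligned}
\mathbb E^0[M^*S]&\ge\mathbb E^0\sum_{j=0}^L\lambda_{1-r}(\tau_j)\,|\sigma-m(\tau_j)|\\
&=\frac n\Lambda\,\mathbb E[\lambda_1\lambda_0(1-m)+\lambda_0\lambda_1(1+m)]\asymp\omega n\Lambda .
\end{aligned}
$$
The field $m$ cancels in the last line.

To bound $\mathbb E^0S^2$, move the origin to the earlier of the two ancestors in each product. The later one has mean measure $\delta_o+\psi$, and it has $n$ expected descendants including itself. The opposite component is independent given $Z$. Thus (6) and Lemma S3 give
$$
\mathbb E^0S^2\le2n\sum_k\int\mathbb E[q_{1-k}(0)\lambda_k(o)\lambda_k(\tau)]\,(\delta_o+\psi)(d\tau)
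\lesssim\omega n^2\Lambda^2\Big(1+\frac1{\Lambda\kappa}\Big).
$$
Cauchy–Schwarz now yields $G\gtrsim\omega\min\{1,\Lambda\kappa\}$, and (4) completes the proof. ∎

### S1.3. The reach of a family

Let $H$ and $X$ be the largest values of $t$ and $|x|$ in $T$. For an independent $\widehat T$, let $\widehat X(t)$ be the largest $|x|$ among its points up to time $t$. The tail bound for $X$ below is a uniform subcritical version of a familiar estimate (Lalley and Shao, 2015).

**Lemma S5 (Duration and extent).** *Let $U=1+X+\widehat X(H+h)$. For $1\le p\le d+2$,*
$$
\mathbb E[(1+H)U^p]\lesssim n^{p/2}.
$$

*Proof.* We first show that, for $t,\rho>0$,
$$
\mathbb P(H>t)\lesssim\frac{e^{-ct/n}}{t},\qquad
\mathbb P(X>\rho)\lesssim\frac{e^{-c\rho/\sqrt n}}{\rho^2},\qquad
\mathbb P\{\widehat X(t)>\rho\}\lesssim\frac{(1+t)^{1/4}}{\rho^{1/2}}e^{-c\rho/\sqrt n}. \tag{7}
$$

The probability $p_j$ that generation $j$ is nonempty satisfies $p_{j+1}\le Kp_j$. Comparison with the critical case gives $p_j\lesssim1/j$. Hence $p_j\lesssim K^{j/2}/j$. Each delay is at most $h$, so the first bound follows.

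For the second, fix a signed spatial coordinate, with step $\Xi$. Let $w_j(\rho)$ be the probability that this coordinate exceeds $\rho$ within $j$ generations. For $\rho\ge0$,
$$
w_{j+1}(\rho)=1-\exp\{-K\,\mathbb Ew_j(\rho-\Xi)\}.
$$
On $[-R,\infty)$, put $f(\rho)=a(\rho+2R)^{-2}e^{-\gamma\rho}$, with $a\ge4R^2$ and $\gamma=c/\sqrt n\le1$. Since $\Xi$ is centred, Taylor's theorem gives, for $\rho\ge0$,
$$
\mathbb Ef(\rho-\Xi)\le f(\rho)\big[1+C_1\{(\rho+2R)^{-2}+\gamma^2\}\big].
$$
Choose $c$ so that $C_1\gamma^2\le1/(2n)$. If $C_1(\rho+2R)^{-2}>1/(2n)$, then $\gamma\rho$ is bounded, so $C_1(\rho+2R)^{-2}\le f(\rho)/2$ for a sufficiently large constant $a$. In either case $K\,\mathbb Ef(\rho-\Xi)\le f(\rho)+f(\rho)^2/2$. Now $1-e^{-f-f^2/2}\le f$, and $f\ge1$ on $[-R,0]$. Induction gives $w_j\le f$, proving the second bound.

For the third, the walk in $\widehat T$ has $O(1+t)$ expected points up to time $t$. By Doob's inequality and Wald's identity, it travels farther than $\rho/2$ by then with probability $O((1+t)/\rho^2)$. That probability is also $O(e^{-c\rho/\sqrt n})$, by an exponential supermartingale, since $K\,\mathbb Ee^{\gamma\Xi}\le1$ for small $c$. An attached family started by time $t$ has extent above $\rho/2$ with probability $O((1+t)\rho^{-2}e^{-c\rho/\sqrt n})$. The inequality $\min(a,a')\le a^{1/4}a'^{3/4}$ now gives (7).

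Integrating these tails gives
$$
\mathbb E[(1+H)(1+X)^p]\le\mathbb E(1+H)^{1+p/2}+\mathbb E(1+X)^{p+2}\lesssim n^{p/2}
$$
and
$$
\mathbb E[(1+H)\widehat X(H+h)^p]\lesssim n^{p/2-1/4}\,\mathbb E(1+H)^{5/4}\lesssim n^{p/2}.\qquad∎
$$

For a bounded set $A$, let $u_A(\tau)=\mathbb P\{(\tau+T)\cap A\ne\varnothing\}$. A first-moment bound gives $\int u_A\le n|A|$. Write $A^\rho$ for the $\rho$-neighbourhood of $A$ in the parabolic metric $\max\{|t|^{1/2},|x|\}$.

The next lemma uses the test-function method of Baras and Pierre (1984). For a fixed planar set, the logarithm has a lattice counterpart in Lalley and Zheng (2011).

**Lemma S6 (Logarithmic gain).** *Suppose that a random bounded set $A$ satisfies $\mathbb E|A^\rho|\le V\rho^4$ for $1\le\rho\le\sqrt n$. Then $\mathbb E\int u_A\lesssim Vn/\log n$.*

*Proof.* The first-moment bound handles bounded $n$. Write $u=u_A$. Outside $A$, the branching property gives
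$$
u+u^2/2\le-\log(1-u)=K\int g(y)u(\cdot+y)\,dy. \tag{8}
$$
Let $\rho\ge\rho_0=\max\{1,\sqrt h,R\}$. Obtain $\eta$ by smoothing the indicator of the complement of $A^{3\rho}$ with a fixed bump function, rescaled to parabolic radius $\rho$. Then $\eta=0$ on $A^{2\rho}$ and $\eta=1$ outside $A^{4\rho}$.

Its time derivative and second spatial derivatives are $O(\rho^{-2})$. Since $g$ is spatially centred, $|g*\eta-\eta|\lesssim\rho^{-2}$, and this difference vanishes outside $A^{5\rho}\setminus A^\rho$. Integrating (8) against $\eta$ gives
$$
\int\eta\Big(\frac un+\frac{u^2}2\Big)\le K\int u\,(g*\eta-\eta)\lesssim\rho^{-2}\int_{A^{5\rho}\setminus A^\rho}u .
$$

Put $\rho_j=5^j\rho_0$ and $a_j=\mathbb E\int_{(A^{\rho_j})^c}(u/n+u^2/2)$. Then $a_1\lesssim V$. While $\rho_{j+1}\le\sqrt n$, Cauchy–Schwarz gives
$$
a_{j+1}^2\le CV(a_j-a_{j+1}).
$$
Unless $a_{j+1}=0$, this implies $1/a_{j+1}-1/a_j\ge1/(CV+a_1)$. Hence $a_j\lesssim V/j$. Take the largest $j$ with $\rho_j\le n^{1/8}$, and use $\mathbb E\int u\le V\rho_j^4+na_j$. ∎

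### S1.4. Upper bounds in Theorem 3.1

Take a balanced model. Clearly $e^\star\le e^{\rm loc}$, and Jensen's inequality gives $e^{\rm or}\le e^{\rm loc}$. It remains to prove the bounds that are linear in $\Lambda$.

**The oracle rate.** With $k=Z(0)$,
$$
\min\{\lambda_0(o),\lambda_1(o)\}\le\lambda_k(o)\,\mathbf 1\{N_{1-k}(-Q)>0\}.
$$
The two factors are independent given $Z$. Writing $u=u_{-Q}$, we obtain
$$
e^{\rm or}\le\mu\int uD\lesssim\mu\omega\int uv .
$$
Integrate the inequality $u\le\mathbf 1_{-Q}+K\int g(y)u(\cdot+y)\,dy$ against $|x|^2$. This gives $n^{-1}\int|x|^2u\lesssim1+\int u$. Since $\int u\ge|Q|$, it follows that $\int uv\lesssim\int u=\mathbb E|T+Q|$.

The last quantity is $O(\sqrt n)$ for $d=1$ by Lemma S5, and $O(n/\log n)$ for $d=2$ by Lemma S6. It is always $O(n)$. Therefore $e^{\rm or}\lesssim\omega\Lambda\beta$.

**The optimal rate.** Let $F$ be the true links and $F'$ an independent draw from (2). They are exchangeable given $N$. Let $\alpha$ and $\alpha'$ be the corresponding roots of the typical event. Guessing the status of $\alpha'$ and applying Lemma S2 gives
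$$
e^\star\lesssim\omega J,\qquad J=\mathbb E^0[v(\alpha-\alpha');\alpha\ne\alpha'] .
$$
We show that $J\lesssim\Lambda\kappa$.

*Dimensions $d\le3$.* By exchangeability, half of $J$ comes from the event that $\alpha'$ is earlier than $\alpha$. Move the origin to $\alpha$. The pattern is now $N$ together with an independent family $T_o$ rooted at $o$, and
$$
J=\frac2n\,\mathbb E\sum_{\tau\in T_o}v\{\alpha'(\tau)\}\,\mathbf 1\{\alpha'(\tau)\text{ has negative time}\}, \tag{9}
$$
where $\alpha'(\tau)$ is the $F'$-root of $\tau$. Put $\bar Q=Q\cup\{o\}$. We claim that, for each Borel set $\Gamma\subset\{t<0\}$,
$$
\mathbb E\#\{\tau\in T_o:\alpha'(\tau)\in\Gamma\}
\le n\mu\int_\Gamma\mathbb P\{(\tau+T+Q)\cap(\widehat T+\bar Q)\ne\varnothing\}\,d\tau . \tag{10}
$$

Let $O$ be the set of events whose $F'$-line avoids $o$ and ends at a root in $\Gamma$. Define spliced links $F''$ as follows. Keep $o$ as a root. Use $F'$ at every other event that has negative time or lies in $O+Q$, and use $F$ elsewhere.

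The choice at each event depends only on the pattern and the links of strictly earlier events. By Lemma S1(a), $F''$ therefore has the same conditional law as $F$. Induction down ancestral lines shows that $O$ is exactly the union of the $F''$-families rooted in $\Gamma$.

Let $T_o''$ be the $F''$-family of $o$, and define the contact event
$$
\mathcal C=\{(T_o''+\bar Q)\cap(O+Q)\ne\varnothing\}.
$$
Outside $\mathcal C$, we have $F=F''$ throughout $T_o''+Q$. Induction on generations gives $T_o=T_o''$, which is disjoint from $O$. Also $o\notin O+Q$, so no $F'$-line can reach a root in $\Gamma$ through $o$.

The count in (10) is thus at most $|T_o|\mathbf 1_{\mathcal C}$. Both families have mean size $n$, and they agree outside $\mathcal C$. Hence
$$
\mathbb E[|T_o|;\mathcal C]=\mathbb E[|T_o''|;\mathcal C].
$$
Under $F''$, the set $O$ comes from a Poisson collection of families independent of $T_o''$. A union bound over these families proves (10).

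For $\tau=(t,x)$ with $t<0$, the intersection in (10) requires $-t\le H+h$ and $|x|\le X+\widehat X(H+h)+2R$. Integrating $v$ in (10) and using (9) and Lemma S5, we obtain
$$
J\lesssim\mu\,\mathbb E\big[(1+H)(U^d+U^{d+2}/n)\big]\lesssim\mu n^{d/2}=\Lambda\kappa .
$$

*Dimensions $d\ge4$.* Exchangeability gives $J\le4\,\mathbb E^0[v(\tau_L);\alpha\ne\alpha']$. Let $\lambda^{\rm own}$ be the triggered intensity due to the typical event's own family.

Condition on the pattern and on the set of members of this family. The true line then moves within the family with probabilities $Kg/\lambda^{\rm own}$ and stops at its earliest member. The probability that the $F'$-line follows a given such path and stops is the true-line probability multiplied by
$$
\frac{\mu}{\lambda(\tau_L)}\prod_{j<L}\frac{\lambda^{\rm own}(\tau_j)}{\lambda(\tau_j)} .
$$
Put $A=\bigcup_{j\le L}(\tau_j-Q)$. If no other family meets $A$, then $\lambda=\mu+\lambda^{\rm own}$ along the line, and $\lambda(\tau_L)=\mu$. Consequently,
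$$
J\lesssim\mu\,\mathbb E^0\Big[v(\tau_L)\int u_A\Big]+\mathbb E^0\Big[v(\tau_L)\sum_{j<L}\frac{\mu}{\mu+\lambda^{\rm own}(\tau_j)}\Big]. \tag{11}
$$

In the second term, move the origin to the root. The descendants of an event at $\tau$, including itself, have expected total $v$-weight $O(nv(\tau))$. Non-root members of the family arrive with intensity $\lambda^{\rm own}$. The term is therefore at most a constant times
$$
\mathbb E\int\frac{\mu\lambda^{\rm own}}{\mu+\lambda^{\rm own}}\,v\le\mu\,\mathbb E\int_{T+Q}v\lesssim\mu n=\Lambda\lesssim\Lambda\kappa .
$$

For $d\ge5$, use $\int u_A\le n|Q|(L+1)$. This bounds the first term of (11) by $C\mu n^2=C\Lambda\kappa$.

For $d=4$ and $1\le\rho\le\sqrt n$, divide the line into at most $1+L/\rho^2$ blocks of at most $\lceil\rho^2\rceil$ steps. A block of spatial diameter $\Delta$ contributes $O(\rho^2(\rho+\Delta)^4)$ to $|A^\rho|$. Given $L$, we have $\mathbb E\Delta^8\lesssim\rho^8$ and $\mathbb Ev(\tau_L)^2\lesssim(1+L/n)^2$. By Cauchy–Schwarz,
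$$
\mathbb E^0[v(\tau_L)|A^\rho|]\lesssim\rho^6\,\mathbb E[(1+L/n)(1+L/\rho^2)]\lesssim n\rho^4 .
$$
Since $\mathbb E^0v(\tau_L)\asymp1$, Lemma S6 applies with $V\asymp n$ under the law weighted by $v(\tau_L)$. The first term of (11) is then $O(\mu n^2/\log n)=O(\Lambda\kappa)$. This completes the proof of Theorem 3.1. ∎

### S1.5. Proof of Theorem 3.2

The argument adapts the doubling device of entropic central limit theory (Barron, 1986). Backgrounds may now differ. Write $\delta=\Lambda\kappa$ and suppose first only that $\delta\ge1$.

Split the families by fair coin tosses into $N^a$ and $N^b$, which are independent and identically distributed given $Z$. Superscripts denote quantities computed within one half. A typical event of $N^a$ is also typical for $N$, and we write $\mathbb P^0$ for its law. Since $m^a(o)=\mathbb E^0(\sigma\mid N^a,N^b,Z)$,
$$
\mathbb E^0\{m^a(o)-m(o)\}^2=G-G^a,\qquad e^{\star a}\le e^\star .
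$$

Set $w=\lceil n/\delta\rceil$. With indices restricted to $j<w$ and $j\le L$, define
$$
S=\sum_j\lambda^b(\tau_j),\qquad M^*=\max_j|m^a(\tau_j)-m(\tau_j)| .
$$
Apply Lemma S1(c) and Doob's inequality separately to $m^a$ and $m$. As $1-K^{w-1}\le1/\delta$,
$$
\mathbb E^0(M^*)^2\lesssim G-G^a+1/\delta. \tag{12}
$$
Dominate $N^b$ by a process with constant background $\max_k\mu_k$, independent of $(N^a,Z)$. The homogeneous form of (5) and Lemma S3 give
$$
\mathbb E^0S^2\lesssim w^2\Lambda^2+w\Lambda n/\kappa\lesssim w^2\Lambda^2. \tag{13}
$$

Next, $\sum_{j<w}K^j\ge wK^n\gtrsim w$. Lemma S1(b), symmetry between the halves and the triangle inequality yield
$$
\mathbb E^0[M^*S]\gtrsim\frac w\Lambda\,\mathbb E[\lambda^a\lambda^b|m^a-m|]\ge\frac w{2\Lambda}\,\mathbb E[\lambda^a\lambda^b|m^a-m^b|].
$$
Let $\bar m=\mathbb E^0(\sigma\mid Z)=\mathbb E(\lambda^bm^b\mid Z)/\mathbb E(\lambda^b\mid Z)$. The denominator is at least $c\Lambda$. Jensen's inequality given $(N^a,Z)$ now gives
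$$
\mathbb E^0[M^*S]\gtrsim w\Lambda\,\mathbb E^0|m^a-\bar m|\ge2w\Lambda\,(e^{\rm loc}-e^{\star a}).
$$
Combining this with (12), (13) and Cauchy–Schwarz,
$$
(e^{\rm loc}-e^{\star a})^2\lesssim G-G^a+1/\delta. \tag{14}
$$

Let $G_i$ refer to the model with both backgrounds multiplied by $2^{-i}$. This scaling preserves $e^{\rm loc}$ and does not increase $e^\star$. For $0\le i\le\log_2\delta$, (14) therefore implies
$$
(e^{\rm loc}-e^\star)^2\lesssim G_i-G_{i+1}+2^i/\delta .
$$
The right-hand sides sum to at most $3$, which proves the theorem. ∎

### S1.6. Proofs of Corollary 3.3 and Proposition 3.4

*Proof of Corollary 3.3.* For $d\ge2$ we have $\kappa/\beta\to\infty$, so $\Lambda\beta\to0$ and $\Lambda\kappa\to\infty$. Theorem 3.1 gives $\varepsilon_b\to0$, and Theorem 3.2 gives $e^{\rm loc}-e^\star\to0$.

In the notation of Lemma S2, $\nu$ has no atom at zero and $\varphi(\vartheta)\to0$ for $\vartheta\ne0$. Thus $\operatorname{Var}q_k(0)=\int|\varphi|^2d\nu\to0$, so $q_k(0)\to1/2$ in $L^2$. The conclusion follows from
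$$
e^{\rm loc}=\frac{2\,\mathbb E\min(\mu_0q_0,\mu_1q_1)}{\mu_0+\mu_1}.\qquad∎
$$

*Proof of Proposition 3.4.* Write $\sigma(\tau)$ for the sign of an event. With the genealogy observed, the score at zero is
$$
\sum_{\tau\in N\cap W,\ \tau\text{ not a root}}\sigma(\tau)-K\int_W\sum_{\tau'\in N}\sigma(\tau')g(\tau-\tau')\,d\tau .
$$
The observed score is its conditional mean given $(N,Z)$. By (2) and (3), this is
$$
\int_W\frac f\lambda\,(dN-\lambda\,d\tau),\qquad f=\lambda m-\mu(x)\{2Z(x)-1\}.
$$
The martingale isometry gives $I=\Lambda^{-1}\mathbb E(f^2/\lambda)$. We have $|f^2/\lambda-\lambda m^2|\le3\mu(x)$, while $\mathbb E(\lambda m^2)=\Lambda(1-G)$ and $\mathbb E\mu(x)=\Lambda/n$. Together with (4), these prove the first two claims.

With labels observed, the information per unit volume is
$$
\sum_k\mathbb E\frac{(\lambda_k-\mu_k\mathbf 1\{Z=k\})^2}{\lambda_k},
$$
where $0/0=0$. This lies between $\Lambda-2\Lambda/n$ and $\Lambda$. ∎
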